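# Instance-Optimal Mode Estimation of a Continuous Distribution from Noisy Distances

Claude

*Autonomous unpublished manuscript*

***Abstract*— Points are drawn from an unknown unimodal density and can be observed only through noisy queries of their pairwise distances. We determine how many queries are needed to locate the mode of the density with a prescribed accuracy and confidence. The answer is an explicit max–min expression in the level sets. It holds for every bounded, compactly supported unimodal density in every dimension, with no smoothness assumption, up to logarithmic factors in the number of queries and a constant factor in the accuracy. A single algorithm attains it without knowing the density or the law of the noise. Under Gaussian noise no algorithm does better, even if it is told the shapes of all the level sets.**

## I. INTRODUCTION

Singhal, Pirojiwala and Karamchandani [1] proposed estimating the mode of a continuous distribution by querying distances adaptively. Their algorithm finds the data point whose $k^{th}$ nearest neighbour is closest. That point is a proxy for the mode, and their confidence guarantee concerns only the proxy. We answer the underlying question for their noisy oracle (Regime 2): how many queries does it take to find the mode of a given density $f$?

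Let $K_t=\{f>t\}$, let $B$ be the closed unit ball, and let $|\cdot|$ denote volume. For accuracy of order $\varepsilon$ and confidence $1-\delta$, the answer is $H(f,\varepsilon)\log(1/\delta)$ up to logarithmic factors, where

$$H(f,\varepsilon)=\sup\{h(t):\ t>0,\ \operatorname{diam}K_t>\varepsilon\},\tag{1}$$

$$h(t)=\inf_{s>t,\ 0<\sigma\le1}\ \frac{|K_s+\sigma B|}{(s-t)^2|K_s|^2}\left(1+\frac{|K_t+\sigma B|}{\sigma^2}\right).\tag{2}$$

The infimum is over nonempty $K_s$. The first factor in (2) counts the points needed to notice the layer $K_s$ when positions are known to resolution $\sigma$. The second is the average price per point of reaching that resolution throughout $K_t$. The hardest level determines the complexity.

We first formulate the problem and describe the algorithm. We then prove that it is correct and give matching upper and lower bounds. We close with examples in which the noise is almost free and others in which it is polynomially expensive.

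## II. RELATED WORK

[1] and its sequel [2] bound the number of queries needed to identify the $k$-NN mode of a fixed dataset. Their algorithms query every pair, and the lower bound in [2] concerns a subroutine. [3] treats sequential mode estimation for discrete distributions, and [4] learns nearest neighbour graphs from noisy distances.

For exactly observed points, [5] analyses the $k$-NN mode at a quadratic peak, and [6] obtains the minimax rate $n^{-1/(d+2\beta)}$ at a peak of order $\beta$. [7] constructs confidence sets for the mode under unimodality alone, with rates in dimension one. [8] studies instance-wise optimality for univariate location estimation.

The closest work with noisy observations is [9]. It estimates the mean, quantiles and maximum of a distribution on the line by resampling points adaptively, and obtains worst-case rates under regularity conditions. For the maximum, see also [10]. We take from [9] the progressive discarding of points and the use of couplings in lower bounds.

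Several other ingredients have precedents. Deriving pointwise bounds from local averages and a shape constraint goes back at least to [11], and concentrating measurements near a boundary appears in [12]. Our benchmark is a continuous analogue of the order-oblivious benchmark for bandits [13].

We know of no earlier instance-wise characterization of the cost of estimating the mode of a density from noisy measurements, even in dimension one.

## III. PROBLEM FORMULATION

Fix $d\ge1$ and $F$. Let $\mathcal F$ be the class of densities $f\le F$ on $\mathbb R^d$ that vanish outside $B$ and whose level sets $K_t$ are open and convex. Openness only fixes a version of the density. A *mode* of $f$ is a point lying in the closure $\bar K_t$ of every nonempty $K_t$.

**Regime 2:** Unobserved points $X_1,X_2,\ldots$ are drawn independently from $f\in\mathcal F$. A query $(i,j)$ returns

$$Q(i,j)=\|X_i-X_j\|^2+\eta.$$

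The noise variables are i.i.d., centred and sub-Gaussian with parameter 1, and their law is unknown. After rescaling, this covers data on a $d$-dimensional affine subspace of $\mathbb R^m$ with the normalization of [1], for any $m$.

An algorithm queries adaptively, and may stop and return a point $\hat\theta$ described by its position relative to the data points. It is *$(\varepsilon,\delta)$-correct* if, for every $f\in\mathcal F$ and every mode $\theta$ of $f$, the probability that it stops with $\|\hat\theta-\theta\|>\varepsilon$ is at most $\delta$. As in [1], we take $\delta<0.05$ and seek query bounds that hold with probability $1-\delta$.

**Benchmark:** Let $\mathcal N(f)$ consist of the densities $g$ on $B$ with the following property. For some $Z>0$, every set $\{Zg>s\}$ is a translate of $\lambda_sK_s$ with $\lambda_s\in[1/2,1]$. An algorithm designed for $\mathcal N(f)$ knows the shape and approximate size of each level set, but not its position. Necessarily $2^{-d}\le Z\le1$. Hence every $g\in\mathcal N(f)$ satisfies $g\le2^dF$ and $H(g,\varepsilon)\le C\,H(f,\varepsilon)$.

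**Conventions:** The constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, depend only on $d$ and $F$, which the algorithm knows. Put $t_0=1/(8|B|)$. The set $K_{4t_0}$ has probability at least $1/2$, so it has volume at least $1/(2F)$ and contains a ball of a fixed radius $r_0\gtrsim1$. We assume $\varepsilon<r_0$.

For a convex body $K$, the John ellipsoid $z+E$ satisfies $z+E\subset\bar K\subset z+dE$. Write $w_1(K)\le\dots\le w_d(K)$ for its semi-axes, with $w_2=\infty$ if $d=1$. Then

$$|K+\sigma B|\asymp\prod_{i=1}^d\max\{w_i(K),\sigma\},\qquad K\subset K'\ \Rightarrow\ w_i(K)\lesssim w_i(K').\tag{3}$$

The logarithm of $r^{-2}\prod_i\max\{w_i,r\}$ is convex in $\log r$. So if $K\subset CB$ and $\sigma\lesssim w_1(K)$, then

$$\max_{\sigma\le r\le1}\frac{|K+4rB|}{r^2}\lesssim1+\frac{|K|}{\sigma^2}.\tag{4}$$

## IV. ALGORITHM FOR REGIME 2

### A. From distances to coordinates

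Draw $d+1$ points $p_0,\ldots,p_d$ and estimate the Gram matrix of the vectors $p_k-p_0$ from their distances. Accept them as a *frame* if the estimate has least eigenvalue at least $2c_0$, and otherwise try again. Since $f\le F$, we can fix $c_0$ so that the true least eigenvalue exceeds $3c_0$ with probability at least $1/2$.

Attempt $j$ uses $C\log(j/\delta)$ queries, so its error in operator norm exceeds $c_0$ with probability at most $\delta/(8j^2)$. With probability $1-\delta/2$, a frame with least eigenvalue at least $c_0$ is therefore accepted within $C\log^2(1/\delta)$ queries.

The map
$$\phi(x)=\frac1{4\sqrt d}\big(\|x-p_0\|^2-\|x-p_k\|^2\big)_{k=1}^d$$
is then affine, sends $B$ into $B$, and distorts distances by at most a constant factor. Using $2d$ queries we observe $\phi(X_i)$ plus centred sub-Gaussian noise whose law does not depend on $X_i$. We call this a *probe*.

The map $\phi$ changes $F$, diameters and (2) only by constant factors. In describing and analysing the algorithm, we therefore work in these coordinates and keep the same notation.

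### B. Scans and cores

The algorithm runs in phases indexed by a power of two $T$. Write $L=\log_2T$.

**Scan$(U,\sigma,V,\alpha)$** takes $n=\lceil C_0L/(V\alpha^2)\rceil$ fresh points and treats each as follows.

1. For $r=1,\frac12,\frac14,\ldots$ with $r\ge\sigma$, average $\lceil C_0L/r^2\rceil$ probes. Discard the point if this average is farther than $r$ from $U$.
2. If the point survives, record the average of $\lceil C_0L/\sigma^2\rceil$ further probes.

If $n>T$ or $\sigma<1/T$, the calling subroutine is abandoned.

A *cell* of the scan is an ellipsoid $A$ with $|A|\ge V$ and $A+\sigma B\subset U$. Let $\hat f(A)$ be the number of recorded averages in $A$, divided by $n|A|$. For the most recent scan, define the closed convex set

$$\mathrm{Core}(u,\rho)=\Big\{x:\ e\cdot x\le\rho+\sup_{\text{cells }A:\ \hat f(A)>u}\ \min_{y\in A+\sigma B}e\cdot y\ \text{ for all unit vectors }e\Big\}.$$

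### C. Climbing the level sets

Let $M=8d^{d+1}$. A *bracket* $(t,z,E)$ consists of a level $t>0$, a point $z$ and a centred ellipsoid $E$ such that
$$z+E\subset\bar K_t\subset z+ME.$$
Algorithm 1 raises the level of a bracket until the bracket is small. Algorithm 2 searches for a convex set inside a higher level set, and Algorithm 3 enlarges that set into a new bracket. The constants $C_0,C_1,T_0$ are large and $c_1$ is small.

The difficult case is a thin layer. Resolving its thickness throughout $K_t$ is too expensive. Yet it may be invisible at a coarser resolution, because near $\partial K_t$ its excess mass can be cancelled by the deficit just outside. Algorithm 2 therefore refines two sets: the boundary of a certified inner set $N_1$, and the set $N_2$ where an excess is visible. Their neighbourhoods have volume proportional to the resolution, up to logarithms, which keeps every round within budget.

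**Algorithm 1** FindMode(ε′)
```
for T = T0, 2·T0, 4·T0, ... do
    Scan(B, r0/8, |r0·B|/8^d, t0)
    (t,z,E) ← Grow(Core(3·t0, 0), 2·t0, t0)
    repeat C1·L² times
        if M·E ⊂ ε′·B then return z
        for all powers of two a, w, V, σ0 ≥ 1/T with
                a ≤ F, V ≤ |B|, w ≤ σ0 ≤ 1 and σ0·B ⊂ E do
            run Locate(t,z,E,a,w,V,σ0); abandon it after T probes
        if some run returned a triple then
            (t,z,E) ← the returned triple of highest level
```

**Algorithm 2** Locate(t, z, E, a, w, V, σ0)
```
W ← M·E,  U ← z + 2W
for σ = σ0/2, σ0/4, ..., w do          (no rounds if w = σ0)
    α ← c1·a·w/(σ·L^d)
    Scan(U, σ/8, c1·V·σ/(w·L^d), α)
    N1 ← Core(t − α, 0),  N2 ← Core(t + 2α, σ)
    U ← ((∂N1 ∪ N2) + 2(σ/σ0)·W) ∩ (z + 2W)
Scan(U, w/32, c1·V, a/4)
return Grow(Core(t + 3a/4, 0), t + a/2, a)
```

**Algorithm 3** Grow(P, u, a)
```
if P has empty interior then fail
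α ← a/(16L)
repeat 2L times
    z + E ← John ellipsoid of P
    Scan(z + M·E, w1(P)/8, |E|/8^d, α)
    P′ ← conv(P ∪ Core(u − α, 0))
    if |P′| < 2|P| then return (u,z,E)
    P ← P′,  u ← u − 2α
fail
```

The *full algorithm* chooses a frame and runs $\lceil C\log(1/\delta)\rceil$ independent copies of Algorithm 1 in round-robin, with $\varepsilon'=c\varepsilon$. Once two thirds of the copies have stopped, it returns an output that lies within $2\varepsilon'$ of more than half of the outputs, if there is one. This last step is the confidence amplification of Nemirovski and Yudin; see [14].

## V. CORRECTNESS OF THE ALGORITHM

**Lemma 1:** *Consider a scan with $n\le T$, $\sigma\ge1/T$ and $\alpha\le F$. There is a random vector $\xi$ with $\|\xi\|\le\sigma$ such that the following hold with probability at least $1-T^{-2}$, conditionally on the past.*

*(a) Every cell satisfies $\big|\hat f(A)-\mathbb E_\xi\,|A|^{-1}\int_{A-\xi}f\big|\le\alpha$.*

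*(b) If $|U|\ge V$, the scan uses at most $CL^2n\max_{\sigma\le r\le1}|U+4rB|/r^2$ probes.*

*Proof:* Generate in advance the errors of all the averages, including those of points that will be discarded. Except with probability $T^{-3}$, every error at radius $r$ is at most $r$ and every final error is at most $\sigma$. Let $\xi_i$ be the final error of point $i$, replaced by $0$ if its norm exceeds $\sigma$. The points $X_i+\xi_i$ are i.i.d. with a law $\mu$ of density at most $F$.

Work on the event just described. If $X_i+\xi_i$ lies in a cell, then $X_i\in U$ and the point is never discarded. Hence $|A|\hat f(A)$ is the empirical measure $\mu_n(A)$.

The relative Vapnik–Chervonenkis inequalities [15, Theorem 5.1] give, except with probability $T^{-3}$,
$$|\mu_n(A)-\mu(A)|\lesssim\sqrt{\mu(A)L/n}+L/n\quad\text{for all ellipsoids }A.$$
Since $\mu(A)\le F|A|$, part (a) follows for large $C_0$.

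A point probed at radius $r<1$, including the final radius $\sigma$, lies in $U+4rB$. If $|U|\ge V$ then $n|U|\gtrsim L$. Bernstein's inequality then bounds the number of such points by $Cn|U+4rB|$ for all the radii, except with probability $T^{-3}$. Summing over the $O(L)$ radii gives (b). ∎

Phase $T$ contains $O(L^7)$ scans. For large $T_0$, the conclusions of Lemma 1 thus hold in every scan of a given copy with probability at least $0.9$. We call such a copy *good*. The remaining lemmas refer to a good copy.

**Lemma 2:** *After Scan$(U,\sigma,V,\alpha)$:*

*(a) $\mathrm{Core}(u,\rho)\subset\overline{\operatorname{conv}}(K_{u-\alpha}\cap U)+\rho B\subset\bar K_{u-\alpha}+\rho B$.*

*(b) Let $G$ be a centred ellipsoid with $4\sigma B\subset G$ and $|G|\ge4^dV$. If $x+G\subset U\cap\bar K_{u+\alpha}$, then $x\in\mathrm{Core}(u,0)$.*

*Proof:* If $\hat f(A)>u$, then $A+\sigma B$ meets $K_{u-\alpha}$ by Lemma 1(a). Comparing support functions gives (a).

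For (b), fix $e$, let $y_e$ maximize $e\cdot y$ over $G$, and take the cell $A=x+y_e/2+G/4$. The set $A+\sigma B$ lies in $x+y_e/2+G/2$. It is therefore contained both in $x+G$ and in the half-space $\{y:e\cdot y\ge e\cdot x\}$. Since $f>u+\alpha$ almost everywhere on $x+G$, we have $\hat f(A)>u$. ∎

**Lemma 3:** *Let $P\subset\bar K_u$ be compact and convex, with $u>a/4$. Any triple returned by Grow$(P,u,a)$ is a bracket of level at least $u-a/4$. If $|P|>|B|/T^2$, then Grow does not fail, and it needs at most $CL^6a^{-2}\big(|P|^{-1}+w_1(P)^{-2}\big)$ probes.*

*Proof:* Lemma 2(a) preserves the inclusion $P\subset\bar K_u$, and the level falls by at most $a/4$ in total.

Suppose that $\bar K_u\not\subset z+ME$ in some iteration. Then $\bar K_u$ contains a boundary point $y$ of $z+ME$. For $x=(y+z)/2$, convexity gives $x+E/2\subset\bar K_u\cap(z+ME)$. So $x\in P'$ by Lemma 2(b). The cone with apex $x$ over a suitable central section of $z+E$ has volume at least
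$$\frac{M}{4d}|E|=2d^d|E|\ge2|P|,$$
so this iteration does not return. Any returned triple is thus a bracket.

Since $P$ stays inside $B$, it cannot double $2L$ times when $|P|>|B|/T^2$. The cost follows from Lemma 1(b), (3) and (4), because $P$ only grows. ∎

**Theorem 1:** *The full algorithm is $(\varepsilon,\delta)$-correct.*

*Proof:* By Lemma 2(a), every call of Grow in a good copy has $P\subset\bar K_u$. In the first call of each phase, $P$ contains a ball of radius $r_0/2$ by Lemma 2(b), so that call returns. The current triple is therefore always a bracket, and every mode lies in $z+ME$. A good copy can only return a point within $\varepsilon'$ of every mode.

With probability at least $1-\delta$, the frame is well conditioned and more than three quarters of the copies are good. More than half of the outputs then come from good copies. The selected output exists and lies within $2\varepsilon'$ of one of these, hence within $3\varepsilon'$ of every mode. In the original coordinates this is at most $\varepsilon$. ∎

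## VI. QUERY COMPLEXITY

**Theorem 2:** *Let $f\in\mathcal F$ and $H=H(f,c\varepsilon)$. With probability at least $1-\delta$, the number of queries made by the full algorithm is at most*
$$C\,H\log^{4d+10}(e+H)\,\log(1/\delta)+C\log^2(1/\delta).$$

**Theorem 3:** *Let the noise be standard Gaussian, let $f\in\mathcal F$ and let $H=H(f,2\varepsilon)$. Suppose that an $(\varepsilon,\delta)$-correct algorithm stops within $N$ queries with probability at least $1-\delta$ under every density in $\mathcal N(f)$. Then*
$$N\ge\frac{c\,H\log(1/\delta)}{\log^4(e+H)}.$$
*If $H=\infty$, no such $N$ exists.*

When the algorithm is run with $2^dF$ in place of $F$, Theorem 2 holds uniformly over $\mathcal N(f)$. So the two theorems bound the same quantity. Theorem 3 is proved in Appendix A.

*Proof of Theorem 2:* We use two lemmas. The first selects a layer whose height times thickness is nearly maximal. This forces the lower level sets to be thin wherever an excess is visible.

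**Lemma 4:** *Let $(t,z,E)$ be a bracket. There are $s>t$ and a power of two $\sigma_0\le1$, with $\sigma_0B\subset E$, for which the following hold. Here $a,w,V$ are the largest powers of two not exceeding $s-t$, $\min\{w_1(K_s),\sigma_0\}$ and $|K_s|$ respectively.*

*(a) $|K_s+\sigma B|\asymp V\sigma/w$ for $w\le\sigma\le\sigma_0$.*

*(b) $\dfrac1{a^2}\Big(\dfrac1V+\dfrac1{w^2}\Big)\lesssim\dfrac{\sigma_0}{a^2wV}\Big(1+\dfrac{|K_t|}{\sigma_0^2}\Big)\lesssim h(t)$.*

*(c) $\min\{w_1(K_{t+u}),\sigma_0\}\lesssim aw/u$ for $0<u\le a$.*

*(d) $a\gtrsim u$ whenever $|K_{t+u}|\ge|K_t|/2$.*

*Proof:* Take $(s_0,\sigma_0)$ attaining (2) within a factor of two. By (3), the expression in (2) is, up to constants, nonincreasing in $\sigma$ below $w_1(K_{s_0})$. It is nondecreasing, up to constants, above $\min\{w_2(K_{s_0}),w_1(K_t)\}$, because there the product of the two volumes grows at least like $\sigma^2$. At the cost of a constant factor we may therefore assume that $\sigma_0$ is a power of two, that $\sigma_0B\subset E$, and that
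$$w_1(K_{s_0})\lesssim\sigma_0\lesssim w_2(K_{s_0}).$$

Let $S$ be the interval of levels $s>t$ such that $s\le s_0$ or $|K_s|\ge|K_t|/2$. In the second case, (3) forces $w_i(K_s)\asymp w_i(K_t)$ for all $i$. So $w_i(K_s)\gtrsim w_i(K_{s_0})$ throughout $S$. Put
$$\mu(s)=(s-t)\min\{w_1(K_s),\sigma_0\},$$
and choose $s\in S$ with $\mu(s)\ge\frac12\sup_S\mu$. Then $\sup_S\mu\le8aw$, which gives (c). It also gives (d), since there $\mu(t+u)\gtrsim u\sigma_0\ge uw$. Part (a) follows from (3) and $w_2(K_s)\gtrsim\sigma_0$.

For the second inequality in (b), note that
$$a^2wV\gtrsim(aw)^2\prod_{i=2}^dw_i(K_s)\gtrsim\mu(s_0)^2\prod_{i=2}^dw_i(K_{s_0})\gtrsim\sigma_0\,\frac{(s_0-t)^2|K_{s_0}|^2}{|K_{s_0}+\sigma_0B|}.$$
The first inequality follows from $w\le\sigma_0$ and $|K_t|\gtrsim|K_s+\sigma_0B|\asymp V\sigma_0/w$. ∎

**Lemma 5:** *Suppose that $T\ge CL^{4d+4}h(t)$. Then Algorithm 1 tries the parameters of Lemma 4, and with them Locate returns a bracket of level at least $t+a/4$ within $T$ probes.*

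*Proof:* By Lemma 4(b), $a,w,V\ge C/T$. So these parameters are tried, and Locate has at most $L$ rounds. Let $x_0+E_s$ be the John ellipsoid of $K_s$, and set
$$G_0=\frac{E_s}{8L},\qquad Y_k=x_0+\Big(\frac12-\frac k{4L}\Big)E_s.$$
Number the rounds $k=0,1,\ldots$, and write $\tau=\sigma/\sigma_0=2^{-k-1}$. Note that $\sigma B\subset\tau W$.

*Step 1: the layer is never lost.* We claim that $Y_k+2\tau W\subset U$ at the start of round $k$. This holds for $k=0$, since $Y_0\subset z+W$. Assume it for $k$ and fix $x\in Y_{k+1}$, so that $x+2G_0\subset Y_k\subset\bar K_s$.

Let $G$ be the centred ellipsoid whose squared support function is the sum of those of $G_0$ and $\sigma B$. It contains both of these sets and is contained in their sum. By Lemma 4(a),
$$|G|\gtrsim\frac{V\sigma}{wL^d},\qquad\frac{|G_0|}{|G|}\gtrsim\frac w{\sigma L^d}.\tag{5}$$

Put $x'=(1-\tau)x+\tau z$, which lies in $x+\tau W$. By convexity,
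$$x'+G\subset(1-\tau)(x+2G_0)+\tau(z+\sigma_0B)\subset\bar K_t.$$
Also $x'+G\subset Y_k+2\tau W\subset U$. Lemma 2(b) and (5) give $x'\in N_1$. Thus $x+\tau W$ meets $N_1$, so it either meets $\partial N_1$ or lies inside $N_1$.

We show that $x\in N_2$ in the second case. There $x+\sigma B\subset N_1\subset\bar K_{t-2\alpha}$. Taking midpoints with $x+2G_0$ gives
$$x+G_0+\tfrac\sigma2B\subset\bar K_{t-2\alpha}\cap U.\tag{6}$$
Given a unit vector $e$, let $y_e$ maximize $e\cdot y$ over $G_0$, and put $A=x+y_e/2+G/4$. The set $A+\frac\sigma8B$ lies in the left side of (6), so $A$ is a cell. That set also lies in the half-space $\{y:e\cdot y\ge e\cdot x-\sigma\}$.

Every translate $A-\xi$ with $\|\xi\|\le\sigma/8$ contains $x+y_e/2+G_0/8$, on which $f>t+a$ almost everywhere. By (5), and for small $c_1$, the mean of $f$ over $A-\xi$ is at least
$$t-2\alpha+2^{-d}a\,|G_0|/|G|>t+3\alpha.$$
So $\hat f(A)>t+2\alpha$. As $e$ was arbitrary, $x\in N_2$.

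In both cases $x\in(\partial N_1\cup N_2)+\tau W$. Hence $x+\tau W$ lies in the updated $U$, which proves the claim.

At the final scan we therefore have $x_0+E_s/4\subset U\cap\bar K_{t+a}$. By Lemma 2, the set $P$ passed to Grow satisfies
$$x_0+E_s/8\subset P\subset\bar K_{t+a/2}.$$
By Lemmas 3 and 4(b), Grow returns a bracket of level at least $t+a/4$ using $O(L^6h(t))$ probes.

*Step 2: the scanned region is small.* Let $U$ be the set produced by the round with resolution $\sigma$, and let $\sigma/32\le r\le\sigma_0$. Then
$$U+4rB\subset(\partial N_1\cup N_2)+C(r/\sigma_0)W.$$
Use coordinates in which $W$ is the unit ball. The set $N_1$ is a convex subset of $z+2W$, so the neighbourhood of its boundary has volume $O(|W|r/\sigma_0)$.

By Lemma 2(a), $N_2\subset\bar K_{t+\alpha}+\sigma B$. By Lemma 4(c), either $\sigma_0\lesssim L^d\sigma$ or $w_1(K_{t+\alpha})\lesssim L^d\sigma$. Since $\sigma_0B\subset W$, in either case $N_2$ lies in the intersection of $z+2W$ with a slab whose width in these coordinates is $O(L^d\sigma/\sigma_0)$. As $|W|\asymp|K_t|$, we obtain
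$$|U+4rB|\lesssim L^d|K_t|\,r/\sigma_0.$$

For $r\ge\sigma_0$, and for the initial region, apply (4) to $z+2W$. Counting the final scan as a round with $\sigma=w$, the scan in each round has
$$\max_r\frac{|U+4rB|}{r^2}\lesssim L^d\,\frac{\sigma_0}\sigma\Big(1+\frac{|K_t|}{\sigma_0^2}\Big),\qquad n\lesssim\frac{L^{3d+1}\sigma}{a^2wV}.$$
The factor $\sigma$ cancels in the product. Each region contains a cell by Step 1, so Lemmas 1(b) and 4(b) bound the cost of each scan by $O(L^{4d+3}h(t))$. There are $O(L)$ scans, so the run is not abandoned. ∎

We now finish the proof of Theorem 2. As long as a good copy has not stopped, $ME\not\subset\varepsilon'B$. Hence $\operatorname{diam}K_t>2\varepsilon'/M$ and $h(t)\lesssim H$.

Consider a phase with $T\ge CL^{4d+4}H$. For the current level $t$, put
$$t^+=\sup\{s:|K_s|\ge|K_t|/2\}.$$
By Lemmas 4(d) and 5, each subsequent iteration raises the level by a fixed fraction of its remaining distance to $t^+$, and also by at least $1/(4T)$. So the volume of the level set halves within $O(L)$ iterations. Before stopping, this volume is at least $V\ge1/T$. The copy therefore stops within $C_1L^2$ iterations.

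Phase $T$ costs $O(L^6T)$ probes. Summing over phases, a good copy stops after $O(H\log^{4d+10}(e+H))$ probes. Multiplying by the number of copies and adding the cost of the frame proves the theorem. ∎

## VII. EXAMPLES

### A. Power-law peaks

Suppose that $f(\theta)-f(x)\asymp\sum_i|x_i-\theta_i|^{\beta_i}$ near the mode, and allow constants to depend on $f$. At depth $a$ below the maximum, the level set $K$ has widths of order $a^{1/\beta_i}$. By (3), the infimum in (2) is then of order $a^{-2}(|K|^{-1}+w_1(K)^{-2})$. Thus
$$H(f,\varepsilon)\asymp a^{-2}\big(a^{-\sum_i1/\beta_i}+a^{-2/\beta_{\min}}\big),\qquad a=\varepsilon^{\beta_{\max}}.$$

The second term comes from the noise. It dominates exactly when $\sum_i1/\beta_i<2/\beta_{\min}$, which can happen in any dimension.

For equal exponents, $H\asymp\varepsilon^{-2\beta-\max\{d,2\}}$. When $d\ge2$, this is the number of exactly observed points required in [6]. Polylogarithmically many noisy distances per point then suffice, where [1], [2] query all pairs.

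### B. A bump on a plateau

Let $d\ge2$. Add to the uniform density on $B$ a bump of height $a\le1$ on a box with sides $\ell\times\dots\times\ell\times w$, where $w\le\ell\le c\varepsilon$, and normalize. The choice $\sigma\asymp\ell$ is optimal in (2), and
$$H(f,\varepsilon)\asymp a^{-2}w^{-2}\ell^{-d}.$$

The first factor of (2) alone, with $\sigma\to0$, would give $a^{-2}w^{-1}\ell^{1-d}$. So here the noise costs a factor $1/(w\ell)$, however large $d$ is. Locating every point to accuracy $w$ would lose a further factor $\ell/w$, which the refinement in Algorithm 2 avoids.

## VIII. FUTURE WORK

The bounds leave a polylogarithmic gap and a constant factor in $\varepsilon$, and we have not optimized the dependence on $d$ and $F$. We have counted queries only, so an efficient implementation of the cores remains to be found. It would also be interesting to treat noise whose law depends on the pair, as in Regime 1 of [1].

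## APPENDIX A: PROOF OF THEOREM 3

We use two published results. The first is the Rogers–Shephard inequality [16]: for convex bodies $A,A'\subset\mathbb R^d$ and any $x$,
$$|A\cap(x-A')|\cdot|A+A'|\le\tbinom{2d}{d}|A||A'|.\tag{7}$$

The second is [17, Theorem 1.2]. Two densities $\rho,\rho'$ of equal mass on the unit cube, with values in $[1/\lambda,\lambda]$, admit a coupling that moves every point by at most $C(d,\lambda)\|\rho-\rho'\|_\infty$.

We hide the top of $f$ at a random position on a plateau. Its fine structure is then produced by moving points slightly, and its coarse structure by changing their law.

**Step 1: the hard instances.** We have $h(t)\lesssim1$ for $t\le t_0$, and $h(t)\gtrsim1$ always. Also $\operatorname{diam}K_{t_0}>2\varepsilon$. It is therefore enough to fix $t\ge t_0$ with $\operatorname{diam}K_t>2\varepsilon$ and to prove the bound with $h=h(t)$ in place of $H$. Write $\Lambda=\log(e+h)$.

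For $y\in K_t$, define
$$v=\min\{f,t\},\qquad b_y(x)=(f(2x-y)-t)_+,\qquad v_y=v+b_y.$$
Let $g=v/Z_0$ and $f_y=v_y/Z$ be the normalized densities. The set $\{v_y>s\}$ equals $K_s$ for $s<t$ and $(K_s+y)/2$ for $s\ge t$. Hence $f_y\in\mathcal N(f)$.

Since $Z_0\ge t/F$, we have $g\in\mathcal F$. Every point of $K_t$ is a mode of $g$, and two of these points are more than $2\varepsilon$ apart. So under $g$ the algorithm stops with probability at most $2\delta$.

**Step 2: local averages of the hidden part.** The convex set $D=K_{t_0}\supset K_t$ lies in $B$ and contains a ball of radius $r_0$. A radial map therefore makes it a bi-Lipschitz image of a cube. Call the images of the dyadic subcubes of generation $k$ the *$k$-blocks*. With $\sigma=2^{-k}$, they have diameter $O(\sigma)$ and volume of order $\sigma^d$.

Let $\beta_{k,y}(x)$ be the mean of $b_y$ over the $k$-block containing $x$, and let it be $0$ outside $D$. Writing $b_y$ as an integral of indicators of its level sets and applying (7) gives
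$$\beta_{k,y}(x)\lesssim\int_t^F\frac{|K_s|}{|K_s+\sigma B|}\,\mathbf 1\{2x-y\in K_s+C\sigma B\}\,ds,$$
where empty level sets contribute zero.

Let $y$ be uniform on $K_t$. By (7) again, for every $x$ the indicator has expectation $O(|K_s+\sigma B|/|K_t+\sigma B|)$. Minkowski's inequality yields
$$\big(\mathbb E_y\,\beta_{k,y}(x)^2\big)^{1/2}\lesssim\frac{J(\sigma)}{|K_t+\sigma B|^{1/2}},\qquad\|\beta_{k,y}\|_{L^2}\lesssim J(\sigma),$$
where
$$J(\sigma)=\int_t^F\frac{|K_s|}{|K_s+\sigma B|^{1/2}}\,ds.$$

Put $p(\sigma)=1+|K_t+\sigma B|/\sigma^2$. The integrand of $J$ is bounded by a constant. By (2), it is also at most $\sqrt{p(\sigma)/h}\,/(s-t)$. Splitting the integral at $s-t=h^{-1/2}$ gives
$$J(\sigma)\lesssim\Lambda\sqrt{p(\sigma)/h}.$$

Let $k_0$ be the largest $k\ge0$ with $4^k|K_t+2^{-k}B|\le|2B|$. Then $p(2^{-k_0})\lesssim1$, and $p(\sigma)\lesssim|K_t+\sigma B|/\sigma^2$ for all $k\ge k_0$. Consequently, for all $x$ and all $k\ge k_0$,
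$$2^{-k}\big(\mathbb E_y\,\beta_{k,y}(x)^2\big)^{1/2}\lesssim\frac\Lambda{\sqrt h},\qquad\|\beta_{k_0,y}\|_{L^2}\lesssim\frac\Lambda{\sqrt h}.\tag{8}$$

**Step 3: a coupling.** Fix $y$. Define a density $\pi_k$ equal to $g$ outside $D$, and on each $k$-block $R$ set
$$\pi_k=\frac{r_k\,v_y}{Z_0},\qquad r_k=\frac{\int_Rv}{\int_Rv_y}.$$
Thus $\pi_k$ has the block masses of $g$, and the shape of $f_y$ within each block.

On $D$ we have $t_0\le v\le v_y\le F$. Hence $\pi_k\asymp1$ there, and $0\le1-r_k\lesssim\beta_{k,y}$. Also $\beta_{k+1,y}\lesssim\beta_{k,y}$. So on each $k$-block, $\pi_{k+1}$ and $\pi_k$ have equal mass and differ by $O(\beta_{k,y})$. Pulling back to the cube and applying [17], we couple them within that block with displacement $O(2^{-k}\beta_{k,y})$.

Let $k_1=k_0+\lceil\Lambda\rceil$. Couple $X\sim g$ to $\pi_{k_1}$ arbitrarily within $k_1$-blocks, and then apply the couplings above for $k=k_1-1,\ldots,k_0$. Points outside $D$ do not move. Because we proceed from fine to coarse, the point is still in the $k$-block of $X$ when step $k$ is applied. The result is a point $X'\sim\pi_{k_0}$ with
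$$\|X'-X\|\le\Delta_y(X):=C2^{-k_1}+C\sum_{k=k_0}^{k_1-1}2^{-k}\beta_{k,y}(X).$$
By (8),
$$\sup_x\ \mathbb E_y\,\Delta_y(x)^2\lesssim\Lambda^4/h.\tag{9}$$

Next, $\pi_{k_0}/f_y=r_{k_0}Z/Z_0$, with $r_{k_0}=1$ outside $D$. Moreover $Z-Z_0=\int\beta_{k_0,y}\lesssim\|\beta_{k_0,y}\|_{L^2}$. Bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (8), we get
$$\mathrm{KL}(\pi_{k_0}\|f_y)\lesssim\Lambda^2/h.\tag{10}$$

**Step 4: change of measure.** Truncate the algorithm after $N$ queries. It touches at most $2N$ points, which we label in order of first use. Consider two joint laws of the pairs $(X_i,X_i')_{i\le2N}$ and the transcript.

- Under $\mathbb P_y$, the pairs are independent draws from the coupling, and queries are answered using the $X_i$.
- Under $\mathbb P'_y$, the pairs are independent, $X_i'\sim f_y$, and $X_i$ given $X_i'$ has the same conditional law as before. Queries are answered using the $X_i'$.

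The transcripts are distributed as under $g$ and $f_y$ respectively. The noise is Gaussian, and squared distance is Lipschitz on $B\times B$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_y\|\mathbb P'_y)\le2N\,\mathrm{KL}(\pi_{k_0}\|f_y)+C\,\mathbb E_g\sum_{\text{queries }(i,j)}\big(\Delta_y(X_i)^2+\Delta_y(X_j)^2\big).$$

Under $\mathbb P_y$, the joint law of the $X_i$ and the transcript does not depend on $y$. We may thus average over $y$ inside the last expectation. By (9) and (10), some $y$ satisfies
$$\mathrm{KL}(\mathbb P_y\|\mathbb P'_y)\lesssim N\Lambda^4/h.$$

The event that the algorithm has not stopped has probability at least $1-2\delta$ under $\mathbb P_y$, and at most $\delta$ under $\mathbb P'_y$. By data processing,
$$\mathrm{KL}(\mathbb P_y\|\mathbb P'_y)\ge(1-2\delta)\log(1/\delta)-\log2\ge\tfrac12\log(1/\delta).$$
Hence $N\gtrsim h\log(1/\delta)/\Lambda^4$. Taking the supremum over $t$ proves Theorem 3. ∎
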